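# Limits of bias correction for the density of a conditional expectation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the density of a conditional expectation can be estimated when each of $n$ batches of $m$ observations is reduced to the same summary. The errors have unknown, batch-dependent distributions with bounded moments. To each fixed linear summary, and to the first $J$ sample moments, we assign an integer order $r$, and we show that an error of size $m^{-r}$ is unavoidable. For moment summaries this is proved when $n$ is at most polynomial in $m$. If the joint density of the conditional mean and the error parameter has $k$ derivatives in the mean, the minimax squared error for a budget $c=nm$ has exact order $c^{-2k/(2k+1+\max(2,k/r))}$. The two half-sample means behind the bias-corrected estimator of Steckley et al. have order 2, as do the sample mean and variance. Two unequal blocks have order 3, and $J$ blocks of doubling size have order $2^J-1$. Two suitably weighted means can have any prescribed order.

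**Keywords and phrases:** Bias correction, density deconvolution, jackknife, minimax lower bound, nested simulation, summary statistics.

## 1. Introduction

This paper finds the limits of bias correction in estimating the density of a conditional expectation. Suppose that a registry wants the density of true average recovery times across hospitals. Each hospital observes many patients but reports only a few numbers, such as a mean and a standard error. Recovery times are skewed, and their spread and skewness vary between hospitals. How much of the distortion due to sampling error can the registry remove, and which numbers should it request?

The general model is

$$X_{ij}=Y_i+U_{ij},\qquad Y_i=\mathrm E(X\mid Z=Z_i),\qquad i\le n,\ j\le m. \tag{1}$$

The $Z_i$ are i.i.d. and unobserved, and the observations in batch $i$ are i.i.d. given $Z_i$. The target is the density $f$ of $Y$, and the experiment costs $c=nm$.

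Steckley, Henderson, Ruppert, Yang, Apley and Staum [14] show that a kernel estimator applied to the batch means has squared error of order $c^{-4/7}$, given four derivatives. By also using the mean of half of each batch, they reduce the bias due to noise from $m^{-1}$ to $m^{-2}$ and obtain $c^{-8/11}$, given six derivatives. Their analysis assumes normal errors, although their methods are intended for unknown error distributions. We ask what the best estimator can do with these summaries, and with others, when normality is dropped.

We obtain three results. First, we construct pairs of models whose densities differ by order $m^{-r}$ but which a summary of order $r$ cannot tell apart. For linear summaries the two models give exactly the same distribution, so no number of batches helps.

Second, we give matching estimators and so find the minimax rate. With $k$ derivatives, a summary achieves the rate of the complete data if and only if $k\le 2r$. For the summary of [14], assuming normality leaves the optimal rate unchanged up to $k=4$, where that rate is $c^{-8/11}$. For every larger $k$, it gives a rate that is unattainable without normality.

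Third, we compute the order of several summaries. Table 1 shows the outcome.

**Table 1.** *The exponent $\gamma$ in the minimax rate $c^{-\gamma}$, under Assumptions B1 and B2 below. Block proportions are fixed and rational.*

| Summary of each batch | $r$ | $k=2$ | $k=4$ | $k=6$ | $k\to\infty$ |
|---|---|---|---|---|---|
| Mean | 1 | 4/7 | 8/13 | 12/19 | 2/3 |
| Means of two halves | 2 | 4/7 | 8/11 | 3/4 | 4/5 |
| Mean and variance | 2 | 4/7 | 8/11 | 3/4 | 4/5 |
| Means of two unequal blocks | 3 | 4/7 | 8/11 | 4/5 | 6/7 |
| Means of blocks in ratio 1:2:4 | 7 | 4/7 | 8/11 | 4/5 | 14/15 |
| Two weighted means, chosen for $k$ | $\ge k/2$ | 4/7 | 8/11 | 4/5 | 1 |

Our estimators build on established ideas. Extrapolation in the reciprocal sample size is the generalized jackknife [12], developed for panels in [3] and for nested simulation in [8]. Okui and Yanagi [10] apply the split-panel jackknife to kernel density estimates. Jochmans and Weidner [7] correct the empirical distribution function and obtain valid inference when $n/m^4\to0$. Deconvolution from replicates with heteroscedastic normal errors is treated in [9], the effect of normal approximation on empirical Bayes regret in [1], and the choice of replication counts in [11].

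The closest work we know is [2]. For a regression problem, it estimates powers of a random intercept from two group means per cluster, using unequal and randomized splits. The idea that unequal splits carry extra information is therefore not ours. To our knowledge, the lower bounds for density estimation from summaries, their exact characterization by the order, and the fixed two-number summary of arbitrary order are new.

Section 2 gives the lower bounds, the estimators and the optimal rate. Section 3 computes orders, and Section 4 concludes. The lower bounds are proved in the Appendix.

## 2. Estimation from summaries and convergence results

### 2.1. Assumptions and the order of a summary

Write $Z=(Y,\Theta)$, where $\Theta$ indexes the error distribution. Given $Z$, the errors have a mean-zero law $G_\Theta$. The pair $(Y,\Theta)$ has a density $\alpha(y,\theta)$ with respect to $\mathrm dy\,\nu(\mathrm d\theta)$, for some $\sigma$-finite measure $\nu$. None of $\alpha$, $\nu$ or $(G_\theta)$ is known, and $\Theta$ may depend on $Y$.

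Let $\|g\|=\|g\|_2+\|g\|_\infty$. Fix an integer $k\ge2$ and a constant $B$ that is sufficiently large in terms of $k$. The class $\mathcal P_k$ consists of the models satisfying the following.

**B1.** Each $\alpha(\cdot,\theta)$ is $k$ times continuously differentiable, and $\int\|\partial_y^j\alpha(\cdot,\theta)\|\,\nu(\mathrm d\theta)\le B$ for $0\le j\le k$.

**B2.** For every $\theta$, $\int|u|^{2k}\,G_\theta(\mathrm du)\le B$.

Let $\mathcal N_k$ be the subclass in which every $G_\theta$ is normal. With $\Theta$ the conditional standard deviation and $B$ large enough, Assumptions A1–A6($k$) of [14] imply B2 and the supremum-norm part of B1. Our pointwise upper bounds use nothing more.

We consider two kinds of summary $T$. In both cases, all batches have the same size and are summarized in the same way.

*Linear summaries.* Fix $q\ge1$ and let $m=qb$. Divide batch $i$ into $q$ cells of $b$ observations, and let $\xi_i\in\mathbb R^q$ be the vector of cell means. Fix a subspace $W\subset\mathbb R^q$ for which

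$$H=\{w\in W: w_1+\dots+w_q=1\}$$

is nonempty. The summary records $w\cdot\xi_i$ for all $w\in W$, which takes $\dim W$ numbers. The two estimators of [14] use $W=\mathbb R^q$ with $q=1$ and $q=2$.

Let $p_j(w)=\sum_l w_l^j$. For a finite multiset $\lambda$ of integers that are at least 2, put

$$p_\lambda=\prod_{j\in\lambda}p_j,\qquad |\lambda|=\sum_{j\in\lambda}j,\qquad \operatorname{wt}\lambda=\sum_{j\in\lambda}(j-1).$$

We call $\operatorname{wt}\lambda$ the weight of $\lambda$, and note that $|\lambda|\le2\operatorname{wt}\lambda$. The **order** of the summary is the least $r$ for which there are real numbers $a_\lambda$ with

$$1+\sum_{1\le\operatorname{wt}\lambda\le r}a_\lambda\,p_\lambda(w)=0\qquad\text{for all }w\in H. \tag{2}$$

To see that such an identity exists, recall Newton's formula for the elementary symmetric polynomials:

$$d!\,e_d=\sum_{\sigma\in S_d}\operatorname{sgn}(\sigma)\prod_{\text{cycles }\zeta\text{ of }\sigma}p_{\operatorname{length}(\zeta)}. \tag{3}$$

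In $q$ variables $e_{q+1}=0$, and on $H$ we have $p_1=1$. Hence $1\le r\le q$.

*Moment summaries.* The summary records $m^{-1}\sum_jX_{ij}^d$ for $d=1,\dots,J$. We define its order to be $r=J$.

Throughout, *risk* means either mean squared error at a fixed point or mean integrated squared error. Every result holds for both. Constants $C$ and implied constants may depend on $k$, $B$ and the summary, but not on $n$, $m$, $c$ or the bandwidth.

### 2.2. Convergence results: Lower bounds

Call two models *$\delta$-separated* if their densities $f_\pm$ and distribution functions $F_\pm$ of $Y$ satisfy

$$\min\{\|f_+-f_-\|_2,\ \|f_+-f_-\|_\infty,\ \|F_+-F_-\|_\infty\}\ge\delta.$$

**Theorem 1.** *Let $T$ be a linear summary of order $r$. For every $m=qb$, there are two $(m^{-r}/C)$-separated models in $\mathcal P_k$ under which $T$ has exactly the same distribution. All their error densities lie between $\frac14e^{-|u|}$ and $\frac34e^{-|u|}$.*

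**Theorem 2.** *Let $T$ consist of the first $J\ge2$ sample moments, and let $N>J$ be an integer. For all sufficiently large $m$, there are two $(m^{-J}/C_N)$-separated models in $\mathcal P_k$ under which the distributions of $T$ are within $C_Nm^{-N}$ in total variation.*

The case $J=1$ is covered by Theorem 1. We also need a bound for the complete data, which follows the usual argument for deconvolution [4].

**Lemma 1.** *Let $L\ge0$ be an integer and $0<h\le1$. If $nh^{2k+1}(mh^2)^L\le1$, then every estimator based on all the $X_{ij}$ has risk at least $h^{2k}/C_L$ at some model in $\mathcal N_k$.*

Proofs are in the Appendix.

### 2.3. Bias-corrected estimators

Let $K$ be smooth and compactly supported, with integral 1 and vanishing moments of orders $1,\dots,k-1$. Put $K_h(x)=h^{-1}K(x/h)$ and $g_\theta=K_h*\alpha(\cdot,\theta)$. By B1,

$$\int\|g_\theta^{(j)}\|\,\nu(\mathrm d\theta)\le C\quad(j\le k),\qquad \Big\|\int g_\theta\,\nu(\mathrm d\theta)-f\Big\|\le Ch^k. \tag{4}$$

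Taylor's formula with integral remainder gives, for $0\le d<k$,

$$\Big\|g_\theta^{(d)}(\cdot-v)-\sum_{j<k-d}\frac{(-v)^j}{j!}g_\theta^{(d+j)}\Big\|\le|v|^{k-d}\,\|g_\theta^{(k)}\|. \tag{5}$$

Write $\mathrm E_\theta$ for expectation over errors with law $G_\theta$. By the Marcinkiewicz–Zygmund inequality and B2, an average of $b$ errors has $k$th absolute moment at most $Cb^{-k/2}$.

*Linear summaries.* Consider the vectors $(1,(p_\lambda(w))_{1\le\operatorname{wt}\lambda<r})$ for $w\in H$. Their span contains $(1,0,\dots,0)$. Otherwise a separating linear functional would give an identity (2) with $r-1$ in place of $r$. So there are finitely many $w^{(l)}\in H$ and real numbers $\beta_l$ with

$$\sum_l\beta_l=1,\qquad\sum_l\beta_l\,p_\lambda(w^{(l)})=0\quad(1\le\operatorname{wt}\lambda<r). \tag{6}$$

Define

$$\tilde f(x)=\frac1n\sum_{i=1}^n\sum_l\beta_l\,K_h(x-w^{(l)}\cdot\xi_i). \tag{7}$$

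For one batch, write $w^{(l)}\cdot\xi=Y+V_l$. Then

$$\mathrm E\tilde f(x)=\int\sum_l\beta_l\,\mathrm E_\theta\, g_\theta(x-V_l)\,\nu(\mathrm d\theta).$$

If $\kappa_j$ is the $j$th cumulant of $G_\theta$, the $j$th cumulant of $V_l$ is $\kappa_jb^{1-j}p_j(w^{(l)})$. Thus for $1\le j<k$, the moment $\mathrm E_\theta V_l^j$ is a linear combination of the terms $b^{-\operatorname{wt}\lambda}p_\lambda(w^{(l)})$ with $|\lambda|=j$. Its coefficients are bounded and do not depend on $l$. By (6), $\sum_l\beta_l\mathrm E_\theta V_l^j=O(m^{-r})$. Since $\mathrm E_\theta|V_l|^k=O(m^{-k/2})$, (4) and (5) give

$$\|\mathrm E\tilde f-f\|\le C(h^k+m^{-r}+m^{-k/2}). \tag{8}$$

Each $Y+V_l$ has density at most $B$. The pointwise and integrated variances are therefore at most $C/(nh)$.

*Moment summaries.* Suppose $m\ge k$. For $u\in\mathbb R^m$, let $\bar e_d(u)=e_d(u)/\binom md$. This is the classical unbiased estimator of the $d$th power of a mean [6]. For one batch, let $R=X-\bar X\mathbf 1=U-\bar U\mathbf 1$ be the residual vector. Expanding products gives

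$$\bar e_j(U)=\sum_{d=0}^j\binom jd\bar e_d(R)\,\bar U^{j-d}. \tag{9}$$

Let $\hat\mu_j=p_j(R)/m$. By (3) and $p_1(R)=0$, the statistic $\bar e_d(R)$ is a linear combination of the products $\prod_{j\in\lambda}\hat\mu_j$ with $|\lambda|=d$, with coefficients $O(m^{-\operatorname{wt}\lambda})$. Delete every product that contains some $\hat\mu_j$ with $j>J$, and call the result $D_d$. It is a function of the summary, and $D_0=1$.

Every term has weight at least $d/2$, and every deleted term has weight at least $J$. Put $A=(m^{-1}\sum_j|U_j|^k)^{1/k}$. Then $|\bar U|\le A$ and $\mathrm E_\theta A^{2k}\le B$, and for $d<k$,

$$|D_d|\le Cm^{-d/2}A^d,\qquad|D_d-\bar e_d(R)|\le Cm^{-J}A^d. \tag{10}$$

Define

$$\tilde f(x)=\frac1n\sum_{i=1}^n\sum_{d<k}\frac{(-1)^d}{d!}D_{d,i}\,(K_h)^{(d)}(x-\bar X_i). \tag{11}$$

Its mean is the $\nu$-integral of $\sum_{d<k}(-1)^d\,\mathrm E_\theta[D_d\,g_\theta^{(d)}(x-\bar U)]/d!$. Apply (5). By (10) and Hölder's inequality, the remainders contribute $O(m^{-k/2})$. By (9) and (10), the coefficient of $(-1)^jg_\theta^{(j)}/j!$, for $j<k$, is

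$$\mathrm E_\theta\sum_{d\le j}\binom jdD_d\bar U^{j-d}=\mathrm E_\theta\bar e_j(U)+O(m^{-J})=\mathbf 1\{j=0\}+O(m^{-J}).$$

Hence (8) holds with $r=J$. By (10) and B1, both variances are at most $C(nh)^{-1}\sum_{d<k}(mh^2)^{-d}$. This is $O(1/(nh))$ when $mh^2\ge1$. We have proved the following.

**Theorem 3.** *Let $T$ be a linear or moment summary of order $r$. Let $m\ge k$ and $h=\max(n^{-1/(2k+1)},m^{-1/2})$. Uniformly over $\mathcal P_k$, the corresponding estimator (7) or (11) has risk at most*

$$C\big(n^{-2k/(2k+1)}+m^{-\min(2r,k)}\big).$$

### 2.4. The optimal rate

Let $\mathcal R_T(c;\mathcal P)$ be the minimax risk over a class $\mathcal P$. The infimum is over all admissible $n,m$ with $nm\le c$ and all estimators based on the $n$ summaries.

**Theorem 4.** *Let $T$ be a linear or moment summary of order $r$. As $c\to\infty$,*

$$\mathcal R_T(c;\mathcal P_k)\asymp c^{-\gamma},\qquad\gamma=\frac{2k}{2k+1+\max(2,k/r)}.$$

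*If $\dim W\ge2$ in the linear case, or $J\ge2$ in the moment case, then*

$$\mathcal R_T(c;\mathcal N_k)\asymp c^{-2k/(2k+3)}.$$

*With the complete data from model (1), the minimax rate over either class is $c^{-2k/(2k+3)}$.*

*Proof.* Let $m_*=c^{\gamma/\min(2r,k)}$, so that $(c/m_*)^{-2k/(2k+1)}=c^{-\gamma}$. Theorem 3 with $m\asymp m_*$ and $n=\lfloor c/m\rfloor$ gives the upper bound over $\mathcal P_k$. A moment summary with $J\ge k/2$ gives the upper bound for the complete data.

Lemma 1 with $L=1$ and $h=c^{-1/(2k+3)}$ gives the lower bound $c^{-2k/(2k+3)}/C$ in every case. This settles the first claim when $k\le2r$. For $k>2r$, every choice of $m$ falls in one of three ranges.

1. If $m\ge m_*$, use Lemma 1 with $L=0$ and $h=n^{-1/(2k+1)}$. The risk is at least $c^{-\gamma}/C$.
2. If $c^{1/(4k)}\le m<m_*$, then $n\le m^{4k}$. Take the models of Theorem 1, or of Theorem 2 with $N=4k+1$. The total variation distance between the joint laws of the $n$ summaries tends to zero. By the two-point bound recalled in the Appendix, the risk is at least $m^{-2r}/C\ge c^{-\gamma}/C$.
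3. If $m<c^{1/(4k)}$, use Lemma 1 with $L=4k$ and $h=c^{-1/(4k)}$. The risk is at least $c^{-1/2}/C$, and $\gamma>1/2$.

It remains to prove the upper bound for normal errors. If $\dim W\ge2$, then $H$ contains a line, on which $p_2$ takes infinitely many values. Choose $k$ points $w^{(l)}\in H$ with distinct values of $p_2$, and solve the Vandermonde system

$$\sum_l\beta_l\,p_2(w^{(l)})^j=\mathbf 1\{j=0\},\qquad 0\le j<k.$$

Only the second cumulant is nonzero, so (8) now holds without the term $m^{-r}$. The choice $h\asymp m^{-1/2}\asymp c^{-1/(2k+3)}$ gives the rate.

Finally, under every normal model, a batch is uniform on a sphere given its mean and variance. Take the conditional expectation, given these statistics, of the estimator just constructed for $W=\mathbb R^2$. The result uses only two moments and has no larger risk. ∎

Theorems 1 and 2 also apply to the distribution function. For a summary of order 2, root-$n$ estimation of $F(x)$ uniformly over $\mathcal P_k$ is impossible if $n/m^4\to\infty$. For the mean and variance, this conclusion assumes that $n$ is at most polynomial in $m$. For these summaries, then, the exponent 4 that appears in [7] cannot be raised.

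## 3. Summary selection

A *block summary* partitions the $q$ cells into blocks and records the mean of each block. Any fixed rational proportions can be represented in this way.

**Theorem 5.**

1. *Every linear summary with $\dim W=1$ has order 1.*
2. *The order of a block summary is at least the number of distinct sizes of nonempty unions of its blocks.*
3. *The means of $J$ equal blocks have order $J$. The means of $J$ blocks in ratio $1:2:\dots:2^{J-1}$ have order $2^J-1$.*
4. *The means of two unequal blocks have order 3.*
5. *For $q\ge2$, define $z\in\mathbb C^q$ by*
$$\prod_{l=1}^q(1+z_lt)=\sum_{j=0}^q\frac{t^j}{j!}.$$
*The two-number summary $W=\operatorname{span}(\operatorname{Re}z,\operatorname{Im}z)$ has order $q$, the same as all $q$ cell means together.*

*Proof.* For part 1, $H$ is a single point, at which $p_2>0$.

For part 2, a union of blocks containing $s$ cells gives a vector in $H$ with $s$ entries equal to $1/s$ and the rest zero. At this vector, $p_\lambda=s^{-\operatorname{wt}\lambda}$. The left side of (2) becomes a polynomial in $1/s$ of degree at most $r$ with constant term 1. It has at most $r$ roots.

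For part 3, take $q=J$ and $q=2^J-1$, respectively. Every size from 1 to $q$ occurs as a union, and $r\le q$.

For part 4, let the blocks contain $s\ne t$ cells. The sizes $s$, $t$ and $s+t$ are distinct, so $r\ge3$. On $W$ we have $p_j=sx^j+ty^j$, where $x$ and $y$ are the weights on the two blocks. Direct expansion gives

$$p_1^4-2(s+t)p_1^2p_2+4st\,p_1p_3+(s^2-st+t^2)p_2^2-st(s+t)p_4=0. \tag{12}$$

Setting $p_1=1$ gives an identity (2) with weights at most 3.

For part 5, take logarithms of the defining product as power series. This gives $p_1(z)=1$ and $p_2(z)=\dots=p_q(z)=0$. In particular, $H=\{\operatorname{Re}z+t\operatorname{Im}z:t\in\mathbb R\}$. An identity (2) is polynomial in $t$, so it also holds at $t=\mathrm i$, where $w=z$. If $r<q$, it involves only $p_2,\dots,p_q$ and reads $1=0$. Hence $r=q$. ∎

Identity (12) is an instance of the vanishing of Jack polynomials on deformed power sums [13]. The zeros of the truncated exponential series are classical [16], and extrapolation to an imaginary multiple of the noise is familiar for normal errors [15]. For $q=2$, part 5 gives $z=(1\pm\mathrm i)/2$ and recovers the summary of [14].

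As an example, split each batch into one third and two thirds. Let $\hat f_{1/3}$, $\hat f_{2/3}$ and $\hat f_1$ be the kernel estimates computed with $K_h$ from the two block means and the overall mean. Then

$$\tfrac12\hat f_{1/3}-4\hat f_{2/3}+\tfrac92\hat f_1$$

satisfies (6) with $r=3$. It attains $c^{-4/5}$ over $\mathcal P_6$, which is optimal even for the complete data. No estimator based on two half-sample means improves on $c^{-3/4}$ over this class.

## 4. Conclusions

Without normality, the $m^{-2}$ bias in [14] is a limit of the two half-sample means themselves. Further smoothness or a different estimator cannot remove it. Choosing two different numbers to record can raise the exponent to any fixed level.

These results concern rates for a common batch size and a common summary. The constants may grow quickly with the order, and we make no claim about finite-sample performance. We do not know whether the bound in part 2 of Theorem 5 is an equality for every block summary.

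## Appendix: Proofs of the lower bounds

We use two standard facts [17, Chapter 2].

* *Two-point bound.* Suppose two laws of the data are within $1/2$ in total variation and their targets are at distance $\delta$. Then every estimator has squared-error risk at least $\delta^2/16$ under one of them.
* *Assouad's lemma.* Suppose laws are indexed by $\{0,1\}^I$, and neighboring laws are within $1/2$ in total variation. Then every estimator of the index has expected Hamming error at least $|I|/4$ at some vertex.

Our classes are translation invariant, and the summary of a translated batch is a function of the original summary. We may therefore translate a pair of models so that their largest difference occurs at the point of interest.

Let $f_0$ be the standard normal density. Let $P_0$ be the model in which $Y\sim f_0$, $\Theta$ is independent of $Y$ and uniform on $[1,2]$, and $G_\theta=N(0,\theta^2)$. We take $B\ge2(2k)!$ large enough that $P_0$ satisfies B1 and B2 with $B/2$.

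### A.1. Proof of Theorem 1

*Step 1: Error laws with freely varying cumulants.* We construct laws in which the cumulants of orders $2,\dots,r+1$ vary and all others stay fixed. Characteristic functions whose ratio is the exponential of a polynomial go back at least to [5].

For $\theta=(\theta_2,\dots,\theta_{r+1})\in[-1,1]^r$, put

$$\eta_\theta(t)=\exp\Big(-t^{2r+2}+\sum_{j=2}^{r+1}\theta_j(\mathrm it)^j\Big),\qquad \ell_\theta(v)=\frac1{2\pi}\int e^{-\mathrm itv}\eta_\theta(t)\,\mathrm dt.$$

The function $\ell_\theta$ is real and has integral 1. On the strip $|\operatorname{Im}t|\le2$, we have $|\eta_\theta(t)|\le C\exp(-|\operatorname{Re}t|^{2r+2}/2)$. Shifting the contour gives $|\ell_\theta(v)|\le Ce^{-2|v|}$, uniformly in $\theta$.

Let $\omega(u)=e^{-|u|}/2$ and $\omega_\theta(u)=\int\omega(u-\varepsilon v)\ell_\theta(v)\,\mathrm dv$. For a fixed, sufficiently small $\varepsilon>0$,

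$$\Big|\frac{\omega_\theta(u)}{\omega(u)}-1\Big|\le\int(e^{\varepsilon|v|}-1)|\ell_\theta(v)|\,\mathrm dv\le\frac12.$$

So $\omega_\theta$ is a probability density with the stated bounds, and it satisfies B2. Its characteristic function is $\eta_\theta(\varepsilon t)/(1+t^2)$, which shows that its mean is zero.

With these errors, for $w\in W$,

$$\Phi(w;y,\theta):=\mathrm E(e^{\mathrm iw\cdot\xi}\mid y,\theta)=\Phi(w;0,0)\exp\Big(\mathrm ip_1(w)y+\sum_{j=2}^{r+1}\theta_j(\mathrm i\varepsilon)^jb^{1-j}p_j(w)\Big). \tag{13}$$

*Step 2: A perturbation that the summary does not see.* Set $a_\emptyset=1$. Since $|\lambda|\le2r$ in (2), we can homogenize that identity:

$$\sum_{\operatorname{wt}\lambda\le r}a_\lambda\,p_1(w)^{2r-|\lambda|}p_\lambda(w)=0\qquad(w\in W). \tag{14}$$

This follows by scaling when $p_1(w)\ne0$, and by continuity otherwise.

Choose a nonzero $\varphi\in C_c^\infty(-1,1)$, and choose $\rho\in C_c^\infty((-1,1)^r)$ with integral 1. Define

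$$\Delta(y,\theta)=\sum_{\operatorname{wt}\lambda\le r}a_\lambda\,\varepsilon^{-|\lambda|}\,b^{\operatorname{wt}\lambda-r}\,\big[(-\partial_y)^{2r-|\lambda|}\varphi(y)\big]\Big[\prod_{j\in\lambda}(-\partial_{\theta_j})\,\rho(\theta)\Big].$$

Integrating by parts and using (13) and (14), we find for every $w\in W$ that

$$\iint\Delta\,\Phi\,\mathrm dy\,\mathrm d\theta=\mathrm i^{2r}b^{-r}\Big(\sum_\lambda a_\lambda\,p_1(w)^{2r-|\lambda|}p_\lambda(w)\Big)\iint\varphi\rho\,\Phi\,\mathrm dy\,\mathrm d\theta=0. \tag{15}$$

Taking $w=0$ shows that $\Delta$ has integral zero.

*Step 3: The two models.* Each factor $b^{\operatorname{wt}\lambda-r}$ is at most 1. Thus $\Delta$ and its first $k$ derivatives in $y$ are bounded uniformly in $b$, on a fixed compact support. For a small $\delta>0$ independent of $b$, the functions

$$\alpha_\pm(y,\theta)=2^{-r}f_0(y)\pm\delta\Delta(y,\theta)$$

are therefore probability densities on $\mathbb R\times[-1,1]^r$ that satisfy B1. By (15), the summary has the same characteristic function under both.

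Every term of $\Delta$ with $\lambda\ne\emptyset$ integrates to zero over $\theta$. Consequently,

$$f_+-f_-=2\delta b^{-r}\varphi^{(2r)},\qquad F_+-F_-=2\delta b^{-r}\varphi^{(2r-1)}.$$

This is the required separation. ∎

### A.2. Proof of Theorem 2

*Step 1: Two families with the same first $J$ moments.* For $a,\pi\in\mathbb R^J$, let $M_j(a,\pi)=\sum_l\pi_la_l^j$ and $M=(M_1,\dots,M_J)$. Fix $a^\circ\in(0,1)^J$ with distinct coordinates. Let $\pi^\circ=(1/J,\dots,1/J)$ and $t^\circ=M(a^\circ,\pi^\circ)$.

The Jacobian of $M$ in $a$ is a rescaled Vandermonde matrix, so it is nonsingular. By the implicit function theorem, for $(t,\pi)$ near $(t^\circ,\pi^\circ)$, the equation $M(a,\pi)=t$ has a unique solution $a(t,\pi)$ in a neighborhood $O\subset(0,1)^J$ of $a^\circ$. This solution is smooth.

The differentials of $M_0,\dots,M_{J+1}$ in $(a,\pi)$ are linearly independent at $(a^\circ,\pi^\circ)$. Indeed, a dependence would give a nonzero polynomial of degree at most $J+1<2J$ with $J$ double roots. We can therefore change $M_{J+1}$ while holding $M_0,\dots,M_J$ fixed. Hence there are positive probability vectors $\pi_\pm$ near $\pi^\circ$, and a small closed ball $D$ centered at $t^\circ$, such that the functions

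$$Q_\pm(t)=M_{J+1}(a(t,\pi_\pm),\pi_\pm)$$

satisfy $Q_+-Q_-\ge\delta_0>0$ on $D$.

For $s\in\{+,-\}$ and $t\in D$, let $X$ take the values $a_l(t,\pi_s)$ with probabilities $\pi_{s,l}$. Its mean is $Y=t_1$.

To put this in the form of Section 2.1, suppose that $t,t'\in D$ have the same central moments. If $D$ is small, then $a(t,\pi_s)+(t_1'-t_1)\mathbf 1$ lies in $O$, and by uniqueness it equals $a(t',\pi_s)$. So the error law depends only on $s$ and the central moments of orders $2,\dots,J$. We take these as $\Theta$. The map from $t$ to the mean and central moments is a polynomial diffeomorphism. A latent density supported in $D$ with bounded $C^k$ norm therefore gives bounded integrals in B1. The errors are bounded by 1, so B2 holds.

*Step 2: Matching the laws of the summary.* Given $(s,t)$, the summary is $T=M(a(t,\pi_s),\hat\pi)$. Here $\hat\pi$ is the vector of observed frequencies of the atoms, whose law does not depend on $t$. By Hoeffding's inequality, the event

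$$\mathcal E=\{\|\hat\pi-\pi_s\|_\infty\le m^{-1/4}\}$$

fails with probability at most $2Je^{-2\sqrt m}$.

On $\mathcal E$, for large $m$, the map $t\mapsto T$ has inverse $\Gamma(t)=M(a(t,\hat\pi),\pi_s)$. This inverse is smooth in $(t,\hat\pi)$ and is the identity when $\hat\pi=\pi_s$. It is thus within $O(m^{-1/4})$ of the identity in every $C^l(D)$ norm.

Let $D'$ and $D''$ be the balls concentric with $D$ having $3/4$ and $1/2$ of its radius. For smooth $\varphi$ supported in $D'$, define

$$(\mathcal A_s\varphi)(t)=\mathrm E\big[\varphi(\Gamma(t))\,|\det\Gamma'(t)|\ \big|\ \mathcal E\big]$$

on $D$, and set it to zero elsewhere. This linear operator sends a latent density to the density of $T$ given $\mathcal E$. It preserves integrals and enlarges supports by $O(m^{-1/4})$. It also satisfies

$$\|(I-\mathcal A_s)\varphi\|_{C^l}\le C_l\,m^{-1/4}\|\varphi\|_{C^{l+1}}. \tag{16}$$

Fix a smooth probability density $\varphi_+$ supported in $D''$, and set

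$$\varphi_-=\sum_{j=0}^{4N-1}(I-\mathcal A_-)^j\mathcal A_+\varphi_+.$$

For large $m$, all terms are supported in $D'$. We have $\int\varphi_-=1$, and (16) gives $\|\varphi_--\varphi_+\|_{C^k}=O(m^{-1/4})$. Telescoping and using (16) again,

$$\|\mathcal A_+\varphi_+-\mathcal A_-\varphi_-\|_\infty=\|(I-\mathcal A_-)^{4N}\mathcal A_+\varphi_+\|_\infty=O(m^{-N}). \tag{17}$$

The function $\varphi_-$ may take negative values, so we add a common component to both models. Choose a fixed smooth $\chi\ge0$, supported in $D$, with $\chi\ge|\varphi_-|$ for all large $m$. Let $v=1+\int\chi$.

* Model $P_+$ has latent density $\varphi_+/v$ on $s=+$ and $\chi/v$ on $s=-$.
* Model $P_-$ has latent density $(\varphi_-+\chi)/v$ on $s=-$ and no mass on $s=+$.

The common component cancels in the difference. By (17) and the bound on the probability that $\mathcal E$ fails, the two laws of $T$ are within $O(m^{-N})$ in total variation.

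*Step 3: Separation.* By (3),

$$\bar e_{J+1}(X)=S_m(T)+(-1)^J\binom{m-1}J^{-1}\frac1m\sum_jX_j^{J+1}$$

for a function $S_m$ of the summary. Since all observations lie in $[0,1]$, we have $|S_m(T)|\le2$. The left side has conditional mean $Y^{J+1}$. Taking expectations under the two models gives

$$\int y^{J+1}(f_+-f_-)\,\mathrm dy=\frac{(-1)^J}{v}\binom{m-1}J^{-1}\int(Q_+\varphi_+-Q_-\varphi_-)\,\mathrm dt+O(m^{-N}).$$

The integral on the right converges to $\int(Q_+-Q_-)\varphi_+\ge\delta_0$. As $N>J$, the left side has absolute value at least $m^{-J}/C_N$. Both densities are supported in $[0,1]$, so the same lower bound holds for $\|f_+-f_-\|_2$ and $\|f_+-f_-\|_\infty$. Integration by parts gives it for $\|F_+-F_-\|_\infty$.

Finally, replace $P_\pm$ by $(1-\delta)P_0+\delta P_\pm$, using the disjoint union of the parameter spaces for $\Theta$. For a small fixed $\delta>0$, these mixtures satisfy B1 with the constant $B$. The separation and the total variation distance are both multiplied by $\delta$. ∎

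### A.3. Proof of Lemma 1

Start from $P_0$ and change only the density of $Y$. Choose $u\in C_c^\infty(0,1)$ with $u^{(L+1)}(1/2)\ne0$. Let $I=\{0,\dots,\lfloor1/h\rfloor-1\}$, and put

$$f_\tau(y)=f_0(y)+\delta h^k\sum_{l\in I}\tau_l\,u^{(L+1)}(y/h-l),\qquad\tau\in\{0,1\}^I.$$

For a small fixed $\delta$, these models lie in $\mathcal N_k$ and satisfy $f_\tau\ge f_0/2$.

Reveal $\Theta$ to the statistician, which can only reduce the minimax risk. Then $(\bar X,\Theta)$ is sufficient for a batch. Given $\Theta$, the mean $\bar X$ has density $f_\tau*\phi$, where $\phi$ is the $N(0,\Theta^2/m)$ density.

If $\tau$ and $\tau'$ differ only at $l$, then $f_{\tau'}-f_\tau=\pm\delta h^{k+L}\psi^{(L)}$, where $\psi(y)=u'(y/h-l)$. The Cauchy–Schwarz inequality gives

$$(\psi*\phi^{(L)})^2\le(|\psi|*\phi)\,\Big(|\psi|*\frac{(\phi^{(L)})^2}{\phi}\Big).$$

We have $|\psi|\le C_Lf_\tau$, $\|\psi\|_1\le C_Lh$ and $\int(\phi^{(L)})^2/\phi=L!\,(m/\Theta^2)^L$. The $\chi^2$ divergence for one batch is therefore at most

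$$C_L\delta^2h^{2k+1}(mh^2)^L\le C_L\delta^2/n.$$

For small $\delta$, neighboring laws of the whole data set are thus within $1/2$ in total variation.

Changing $\tau_0$ changes $f_\tau(h/2)$ by a fixed multiple of $h^k$. After translation, the two-point bound gives the claim for mean squared error. The perturbations have disjoint supports and squared $L_2$ norms of order $h^{2k+1}$, and $|I|\ge1/(2h)$. Assouad's lemma then gives the claim for mean integrated squared error. ∎
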